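# ON THE CONTINUITY SETS OF SOLUTION MAPPINGS TO PARAMETRIC GENERALIZED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine at which sets of parameters the efficient and proper efficient solution mappings of a strictly monotone parametric generalized system can be continuous in the sense of Berge. We assume continuous cone-convex data, compact convex feasible sets, values in a separable Banach space $Y$, and a compact metric parameter space without isolated points. Contrary to some published theorems, these mappings may be discontinuous everywhere. Let the system and its solid ordering cone vary. If $\dim Y\ge3$, the continuity sets of the efficient and of the Henig efficient solution mappings are exactly the coanalytic sets. Those of the globally efficient solution mapping are exactly the $F_\sigma$ sets if $\dim Y=2$, the coanalytic sets if $Y$ is reflexive and $\dim Y\ge3$, and the $\mathbf\Pi^1_2$ sets if $Y$ is not reflexive. Two decision variables suffice in every case.

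**Key words:** *continuity set, upper semicontinuity, parametric generalized systems, proper efficiency, coanalytic sets, reflexivity*

**Mathematics Subject Classification:** *49K40, 90C31, 49J53, 03E15*

## 1 Introduction

The stability of vector variational inequalities and of vector equilibrium problems, also called generalized systems, has been studied for more than two decades. Most of this work seeks conditions under which a solution mapping is semicontinuous at every parameter.

One of the main tools is scalarization, which Cheng and Zhu [4] applied to weak vector variational inequalities. For strictly monotone generalized systems, Gong and Yao [10] proved that the efficient solution mapping is lower semicontinuous, and Gong [9] proved that the weak efficient solution mapping is continuous. Chen and Li [2] removed a uniform compactness assumption from both results. They also stated that the efficient solution mapping and four proper efficient solution mappings are continuous. Further sufficient conditions for semicontinuity can be found in [3, 15, 17].

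Efficient and proper efficient solution sets need not be closed, and for this reason the last statement of [2] fails (Example 2.3). This raises a question: *under the assumptions of [2], at which sets of parameters can these mappings be continuous?* The continuity points of a function between metric spaces form a $G_\delta$ set. By Fort's theorem [7], those of a lower semicontinuous mapping with compact values in a metric space form a residual set. Neither fact applies here. Gregoriades [11] studied the complexity of continuity sets of general multifunctions, for a weaker notion of continuity. We know of no such study for solution mappings.

In this paper, we answer the question for systems with values in a separable Banach space $Y$ and a compact metric parameter space without isolated points. As the system and its cone vary, the continuity sets are as follows.

| Solution mapping | $\dim Y=2$ | $Y$ reflexive, $\dim Y\ge3$ | $Y$ not reflexive |
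|---|---|---|---|
| efficient | Borel (upper bound only) | coanalytic | coanalytic |
| Henig efficient | $F_\sigma$ | coanalytic | coanalytic |
| globally efficient | $F_\sigma$ | coanalytic | $\mathbf\Pi^1_2$ |

Except in the marked entry, every set of the stated class occurs, already with two decision variables. Thus three is the least number of criteria for which a continuity set can be non-Borel, and the last row characterizes reflexivity. For $Y=c_0$ and parameters in $[0,1]$, the axioms of ZFC, if consistent, do not decide whether the continuity sets in the last row are always Lebesgue measurable.

Two ideas come from elsewhere. Our pointwise criterion is a form of the active boundary argument of Choquet [5] and of Dolecki and Rolewicz [6]. The coding of analytic sets in a nonreflexive space is in the spirit of Kaufman's work [13] on norm-attaining functionals.

Section 2 contains the setting, the pointwise criterion and general upper bounds. Sections 3, 4 and 5 treat the efficient, the Henig efficient and the globally efficient solution mappings, respectively.

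## 2 Preliminaries

Throughout, $X$ is a real Hausdorff topological vector space, $Y$ is a separable real Banach space with $\dim Y\ge2$, and $(\Lambda,d)$ is a compact metric space without isolated points. Let $C\subset Y$ be a pointed closed convex cone, and let $e\in\operatorname{int}C$. Let $M$ be a base of $C$, that is, a convex set which generates $C$ and has $0\notin\operatorname{cl}M$. A base exists because $Y$ is separable. With $C^*$ denoting the dual cone, put
$$C^\sharp=\{f\in C^*\mid f(c)>0\ \ \forall c\in C\setminus\{0\}\},\qquad C^\triangle=\{f\in C^*\mid \inf_M f>0\}.$$

Let $B\subset X$, $A:\Lambda\to2^B$, $\psi:B\times\Lambda\to Y$ and $\varphi:B\times B\times\Lambda\to Y$, and put
$$F(x,y,\mu)=\psi(y,\mu)+\varphi(x,y,\mu)-\psi(x,\mu).$$
We call $(C,M,A,\psi,\varphi)$ a *system with values in $Y$* if the following assumptions of [2, Lemma 3.1] hold.

- (A1) $A$ is continuous with nonempty compact convex values.
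- (A2) $\psi$ and $\varphi$ are continuous.
- (A3) $\varphi(x,x,\mu)=0$, and $\varphi(x,y,\mu)+\varphi(y,x,\mu)\in-\operatorname{int}C$ for distinct $x,y\in A(\mu)$.
- (A4) $\psi(\cdot,\mu)+\varphi(x,\cdot,\mu)$ is $C$-convex on $A(\mu)$ for each $x\in A(\mu)$.

A point $x\in A(\mu)$ is a *weak efficient solution* if $F(x,A(\mu),\mu)$ misses $-\operatorname{int}C$. It is an *efficient solution* if this set misses $-C\setminus\{0\}$. It is *$f$-efficient* if $f\ge0$ on this set. The corresponding solution sets are denoted by $V_W(\mu)$, $V(\mu)$ and $V_f(\mu)$. We write $V_G(\mu)$ and $V_H(\mu)$ for the sets of globally efficient and Henig efficient solutions [2, Section 5]. We use these two sets only through part (ii) of the following known lemma.

**Lemma 2.1.** (i) ([2, Lemma 3.1]) *For $f\in C^*\setminus\{0\}$, the mapping $V_f$ is single-valued and continuous. This holds for every metric parameter space, and also for $Y=\mathbb R$.*

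(ii) ([8, Theorem 2.1]) *For each $\mu\in\Lambda$,*
$$V_W(\mu)=\bigcup_{f\in C^*\setminus\{0\}}V_f(\mu),\qquad V_G(\mu)=\bigcup_{f\in C^\sharp}V_f(\mu),\qquad V_H(\mu)=\bigcup_{f\in C^\triangle}V_f(\mu).$$

In particular, $V_H\subset V_G\subset V\subset V_W$, and $V_H=V_G$ if $\dim Y<\infty$.

A mapping $S:\Lambda\to2^X$ is *upper semicontinuous* (u.s.c.) at $\mu$ if every open set containing $S(\mu)$ contains $S(\nu)$ for all $\nu$ near $\mu$. It is *lower semicontinuous* (l.s.c.) at $\mu$ if every open set meeting $S(\mu)$ meets $S(\nu)$ for all $\nu$ near $\mu$. The *continuity set* $\operatorname{Cont}(S)$ consists of the points at which both properties hold. In what follows, $S$ stands for any of $V,V_G,V_H$.

Let $D=\{f\in C^*\mid f(e)=1\}$, with the weak* topology. This set is convex, norm bounded, compact and metrizable. For $f\in D$, write $V_f(\mu)=\{\sigma(f,\mu)\}$.

**Lemma 2.2.** *The mapping $\sigma$ is continuous on $D\times\Lambda$, and $\Omega=\sigma(D\times\Lambda)$ is compact and metrizable. The mapping $V_W$ is continuous with compact values. Moreover, $\operatorname{cl}S(\mu)=V_W(\mu)$ for all $\mu$, so $S$ is l.s.c. and Hausdorff continuous on $\Lambda$.*

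*Proof.* Since $D$ is norm bounded, $(f,y)\mapsto f(y)$ is continuous on $D\times Y$. Lemma 2.1(i), applied to the scalar system $f\circ F$ with parameter $(f,\mu)$, shows that $\sigma$ is continuous. A Hausdorff continuous image of a compact metric space is metrizable, so $\Omega$ is metrizable. The assertion on $V_W$ follows from $V_W(\mu)=\sigma(D\times\{\mu\})$.

If $f_0\in D\cap C^\triangle$ and $f\in D$, then $(1-\lambda)f+\lambda f_0\in C^\triangle$ for $0<\lambda\le1$. Hence $V_H(\mu)$ is dense in $V_W(\mu)$. Finally, lower semicontinuity and Hausdorff continuity depend only on the closures of the values. □

**Example 2.3.** Let $X=\mathbb R$, $C=\mathbb R^2_+$, $\Lambda=[0,1]$, $A(\mu)=[-1,3]$, $\psi=0$ and
$$\varphi(x,y,\mu)=(y-x)\,(x-\mu,\ x-\mu-1).$$
Then $V_W(\mu)=[\mu,\mu+1]$, while $V(\mu)=V_G(\mu)=V_H(\mu)=(\mu,\mu+1)$. The open set $S(\mu)$ contains no $S(\nu)$ with $\nu\ne\mu$, so $\operatorname{Cont}(S)=\emptyset$.

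This contradicts Theorems 3.3 and 5.1–5.3 of [2] (see also Remark 4.4). In their proofs, a functional is treated as fixed although it depends on the index of a net. It may in fact tend to the boundary of $C^*$.

**Proposition 2.4.** *We have $\mu\in\operatorname{Cont}(S)$ if and only if, for each $x\in V_W(\mu)\setminus S(\mu)$, there are neighborhoods $U$ of $x$ and $O$ of $\mu$ such that*
$$S(\nu)\cap U\subset S(\mu),\quad\forall\nu\in O.\tag{2.1}$$

*Proof.* By Lemma 2.2, only upper semicontinuity is at issue. Suppose that the condition fails at $x$. Since $\Omega$ is metrizable, there are $\nu_k\to\mu$ and $x_k\in S(\nu_k)\setminus S(\mu)$ with $x_k\to x$. The complement of the compact set $\{x,x_1,x_2,\dots\}$ contains $S(\mu)$ but no $S(\nu_k)$.

Conversely, suppose that the condition holds, and let $G\supset S(\mu)$ be open. Cover the compact set $V_W(\mu)\setminus G$ by finitely many open sets $U_i$ as in (2.1). For $\nu$ near $\mu$, we have $S(\nu)\subset V_W(\nu)\subset G\cup\bigcup_iU_i$ and $S(\nu)\cap U_i\subset G$ for all $i$. Thus $S(\nu)\subset G$. □

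**Remark 2.5.** The equality $S(\mu)=V_W(\mu)$ therefore implies continuity at $\mu$. For $X=\mathbb R^n$, no weaker condition on the unperturbed system does so. Indeed, perturb the system by small translations $v$, so that its solution set becomes $S(\mu)+v$. Since $S(\mu)$ is dense in $V_W(\mu)$, each $x\in V_W(\mu)\setminus S(\mu)$ lies in $S(\mu)+v$ for arbitrarily small $v$. Hence (2.1) fails.

We recall some notions from [14]. In a Polish space, *analytic* sets are projections of Borel sets, and *coanalytic* sets are their complements. The $\mathbf\Pi^1_2$ sets are the complements of projections of coanalytic sets. The coanalytic sets and the $\mathbf\Pi^1_2$ sets are each closed under countable unions, countable intersections and universal quantification over a Polish space. All analytic and all coanalytic sets are $\mathbf\Pi^1_2$. In $\Lambda$, the inclusions Borel $\subset$ coanalytic $\subset\mathbf\Pi^1_2$ are strict. We regard graphs of solution mappings as subsets of $\Lambda\times\Omega$.

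**Proposition 2.6.** (i) *If the graph of $S$ is Borel (resp. coanalytic), then $\operatorname{Cont}(S)$ is coanalytic (resp. $\mathbf\Pi^1_2$).*

(ii) *If $\dim Y=2$ and the graph of $S$ is Borel (resp. $F_\sigma$), then $\operatorname{Cont}(S)$ is Borel (resp. $F_\sigma$).*

*Proof.* Let $O$ and $U$ run over countable bases of $\Lambda$ and $\Omega$. Put
$$R(O,U)=\{\mu\mid \forall\nu\in O\ \ \forall x\in U:\ x\notin S(\nu)\text{ or }x\in S(\mu)\}.$$

(i) The set $R(O,U)$ is coanalytic (resp. $\mathbf\Pi^1_2$). By Proposition 2.4, $\mu\in\operatorname{Cont}(S)$ if and only if every $x\in\Omega$ satisfies one of the following: $x\notin V_W(\mu)$; $x\in S(\mu)$; or $x\in U$ and $\mu\in O\cap R(O,U)$ for some $O,U$. The closure properties above give the result.

(ii) Here $D$ is a segment $[f^0,f^1]$ whose inner points lie in $C^\triangle$. Put $x_i(\mu)=\sigma(f^i,\mu)$ and $E_i=\{\mu\mid x_i(\mu)\in S(\mu)\}$. The sets $E_i$ are Borel (resp. $F_\sigma$). Since $V_W(\mu)\setminus S(\mu)\subset\{x_0(\mu),x_1(\mu)\}$, we have
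$$\operatorname{Cont}(S)=\bigcap_{i=0,1}\Big(E_i\cup\bigcup_{O,U}\big(O\cap R(O,U)\cap x_i^{-1}(U)\big)\Big).$$
Suppose that $O\cap R(O,U)$ contains a point $\mu_1$. Then $Q=\bigcup_{\nu\in O}S(\nu)\cap U$ equals $S(\mu_1)\cap U$, which is the intersection of an open set and a closed set. Moreover,
$$R(O,U)=\{\mu\mid Q\subset V_W(\mu)\}\cap\bigcap_{i=0,1}\big(E_i\cup x_i^{-1}(\Omega\setminus Q)\big).$$
The first set on the right is closed, and $x_i^{-1}(\Omega\setminus Q)$ is $F_\sigma$. The result follows. □

The next lemma converts a prescribed subset of $\Lambda$ into a family of subsets of one edge of a square. Let $Z\subset[0,1]$ be the Cantor set.

**Lemma 2.7.** *Let $E\subset\Lambda$ be coanalytic (resp. $\mathbf\Pi^1_2$). Then there are a continuous $\pi:Z\to\Lambda$ and a $G_\delta$ (resp. coanalytic) set $P\subset Z$ such that $\pi(P)=\Lambda\setminus E$. Suppose further that $S(\mu)=[0,1]^2\setminus(I_\mu\times\{0\})$, where one of the following holds for all $\mu$:*
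$$I_\mu=(Z\setminus P)\cup\pi^{-1}(\mu),\tag{2.2}$$
$$I_\mu=P\cap\pi^{-1}(\mu).\tag{2.3}$$
*Then $\operatorname{Cont}(S)=E$.*

*Proof.* The set $\Lambda\setminus E$ is the projection of a closed (resp. coanalytic) subset of $\Lambda\times\mathbb N^{\mathbb N}$. Embed $\mathbb N^{\mathbb N}$ in $[0,1]$ as a $G_\delta$ set, and pull that subset back along a continuous surjection $Z\to\Lambda\times[0,1]$. This gives $P$, and $\pi$ is the first component of the surjection.

In both cases, $S(\nu)\setminus S(\mu)=(P\cap\pi^{-1}(\mu))\times\{0\}$ for all $\nu\ne\mu$. If $\mu\in E$, this set is empty, so $S$ is u.s.c. at $\mu$. If $\mu\notin E$, it contains a point $x$. Then $X\setminus\{x\}$ contains $S(\mu)$ but no other value of $S$. Since $\mu$ is not isolated, $S$ is not u.s.c. at $\mu$. □

## 3 Continuity Set of the Efficient Solution Mapping

In this section and the next, we modify one basic system. Let $X=\mathbb R^2$, $A(\mu)=B=[0,1]^2$ and $C=\mathbb R^3_+$. Put $e=(1,1,1)$, $s=(-6,6,0)$, $t=(0,0,6)$ and
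$$\varphi_0(x,y)=(y_1-x_1)(x_1e-s)+(y_2-x_2)(x_2e-t).$$
Then $\varphi_0(x,y)+\varphi_0(y,x)=-|x-y|^2e$. With $\xi(f)=(f(s),f(t))$, we have
$$f(\varphi_0(x,y))=\langle x-\xi(f),y-x\rangle,\quad\forall f\in D.\tag{3.1}$$
The mapping $\xi$ sends $D$ onto the triangle $\{\xi_2\ge0,\ |\xi_1|+\xi_2\le6\}$. It sends $D\cap C^\sharp$ onto the interior of this triangle, which contains $[0,3]\times(0,2]$.

**Remark 3.1.** A system with cone $\mathbb R^3_+$ can be transferred to any $Y$ with $\dim Y\ge3$. Write $Y=\mathbb R^3\oplus Y'$, and use the cone
$$\{(c,y')\mid c\in\mathbb R^3_+,\ \|y'\|\le c_1+c_2+c_3\}$$
with the bounded base given by $c_1+c_2+c_3=1$. This cone and its interior meet $\mathbb R^3$ in $\mathbb R^3_+$ and $\operatorname{int}\mathbb R^3_+$. A strictly positive functional on $\mathbb R^3_+$, extended by zero on $Y'$, belongs to $C^\triangle$. Hence (A1)–(A4) are preserved, and $V$, $V_G$, $V_H$ do not change.

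**Lemma 3.2.** *The graph of $V$ is always a $G_\delta$ set. Conversely, for each $F_\sigma$ set $I\subset[0,1]\times\Lambda$, there is a system with $C=\mathbb R^3_+$ such that*
$$V(\mu)=[0,1]^2\setminus\{(z,0)\mid(z,\mu)\in I\}.$$

*Proof.* For each $j$, the triples $(\mu,x,y)$ with $x\in V_W(\mu)$, $y\in A(\mu)$, $F(x,y,\mu)\in-C$ and $\|F(x,y,\mu)\|\ge1/j$ form a compact set. The union of the projections of these sets is the graph of $V_W\setminus V$. This proves the first assertion.

Now write $I=\bigcup_{j\ge1}K_j$ with $K_j$ compact. The set
$$L=\big([0,1]\times\Lambda\times\{0\}\big)\cup\bigcup_j\big(K_j\times[0,1/j]\big)$$
is closed. Choose a continuous $\rho:[0,1]\times\Lambda\times[0,1]\to[0,1/2]$ with zero set $L$, and put
$$\omega(x,y,\mu)=\int_{x_2}^{y_2}(y_2-r)\rho(x_1,\mu,r)\,dr,\qquad\varphi=\varphi_0+\omega e,\qquad\psi=0.$$
The function $\omega$ is convex in $y$, and $0\le\omega\le(y_2-x_2)^2/4$. Thus (A1)–(A4) hold.

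By (3.1), each $x\in[0,1]^2$ is $f$-efficient for the $f\in D$ with $\xi(f)=x$. If $x_2>0$, this $f$ lies in $C^\sharp$, so $x\in V(\mu)$.

Let $x=(z,0)$. The first two components of $F(x,y,\mu)$ are $(y_1-z)(z+6)+\omega$ and $(y_1-z)(z-6)+\omega$. Both are nonpositive exactly when $y_1=z$ and $\omega=0$, and then $F(x,y,\mu)=-y_2t$. Hence $x\notin V(\mu)$ if and only if $\rho(z,\mu,\cdot)$ vanishes on some interval $[0,y_2]$ with $y_2>0$. This means that $(z,\mu)\in I$. □

**Theorem 3.3.** *Let $\dim Y\ge3$. A set $E\subset\Lambda$ equals $\operatorname{Cont}(V)$ for some system with values in $Y$ if and only if $E$ is coanalytic. The system can be chosen with $X=\mathbb R^2$. If $\dim Y=2$, then $\operatorname{Cont}(V)$ is always Borel.*

*Proof.* The upper bounds follow from Lemma 3.2 and Proposition 2.6. Let $E$ be coanalytic, and take $\pi$ and $P$ from Lemma 2.7. The set $I=((Z\setminus P)\times\Lambda)\cup\operatorname{graph}(\pi)$ is $F_\sigma$, and its sections are given by (2.2). Now apply Lemma 3.2, Lemma 2.7 and Remark 3.1. □

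**Remark 3.4.** If $\Lambda=[0,1]$, then $\rho$ can be chosen of class $C^\infty$. Thus even smooth, strongly monotone data with three criteria produce every coanalytic set. We do not determine which Borel sets occur for $V$ when $\dim Y=2$.

## 4 Continuity Set of the Henig Efficient Solution Mapping

We use the following fact. If $K_1\subset K_2\subset\cdots$ are compact, then the function $h=\sup_j j^{-1}\mathbf 1_{K_j}$ is upper semicontinuous, takes values in $[0,1]$, and is positive exactly on $\bigcup_jK_j$.

**Lemma 4.1.** *The graph of $V_H$ is always an $F_\sigma$ set. Conversely, for each $G_\delta$ set $I\subset[0,1]\times\Lambda$, there is a system with $C=\mathbb R^3_+$ such that*
$$V_H(\mu)=V_G(\mu)=[0,1]^2\setminus\{(z,0)\mid(z,\mu)\in I\}.$$

*Proof.* The set $D\cap C^\triangle$ is the union of the compact sets $\{f\in D\mid f\ge1/j\text{ on }M\}$. The first assertion therefore follows from the continuity of $\sigma$.

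Choose an upper semicontinuous $h:[0,1]\times\Lambda\to[0,1]$ with zero set $I$. For $y\in[0,1]^2$, put
$$\chi(y,\mu)=\max_{(z,\nu)\in[0,1]\times\Lambda}\big\{h(z,\nu)y_2+2zy_1-z^2-d(\mu,\nu)\big\}.$$
The maximum is attained because $y_2\ge0$. The function $\chi$ is Lipschitz and is convex in $y$. Hence $\psi=\chi e$ and $\varphi=\varphi_0$ satisfy (A1)–(A4).

Let $(z,\nu)$ attain the maximum at $(x,\mu)$. Then $(2z,h(z,\nu))$ is a subgradient of $\chi(\cdot,\mu)$ at $x$. By (3.1), $x$ is $f$-efficient for the $f\in D$ with
$$\xi(f)=x+(2z,h(z,\nu))\in[0,3]\times[0,2].$$
This $f$ lies in $C^\sharp$ whenever $x_2+h(z,\nu)>0$. At $x=(z,0)$, the only maximizer is $(z,\mu)$. So every point of the square lies in $V_H(\mu)$, except possibly the points $(z,0)$ with $(z,\mu)\in I$.

Let $x=(z,0)$ be such a point, and let $(z_r,\nu_r)$ attain the maximum at $y=(z,r)$, where $r>0$. Then
$$0\le\chi(y,\mu)-\chi(x,\mu)=rh(z_r,\nu_r)-(z-z_r)^2-d(\mu,\nu_r).$$
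It follows that $(z_r,\nu_r)\to(z,\mu)$ as $r\downarrow0$. By upper semicontinuity, $h(z_r,\nu_r)\to0$. Hence $f(F(x,y,\mu))=-rf(t)+o(r)$ for each $f\in D$. If $x$ is $f$-efficient, then $f(t)=0$, so $f\notin C^\sharp$. □

**Theorem 4.2.** *Let $\dim Y\ge3$. A set $E\subset\Lambda$ equals $\operatorname{Cont}(V_H)$ for some system with values in $Y$ if and only if $E$ is coanalytic. The system can be chosen with $X=\mathbb R^2$, $M$ bounded and $V_G=V_H$.*

*Proof.* Necessity follows from Lemma 4.1 and Proposition 2.6. Let $E$ be coanalytic, and take $\pi$ and $P$ from Lemma 2.7. The set $I=(P\times\Lambda)\cap\operatorname{graph}(\pi)$ is $G_\delta$, and its sections are given by (2.3). Now apply Lemma 4.1, Lemma 2.7 and Remark 3.1. □

**Theorem 4.3.** *Let $\dim Y=2$. A set $E\subset\Lambda$ equals $\operatorname{Cont}(V_H)$ for some system with values in $Y$ if and only if $E$ is $F_\sigma$. The system can be chosen with $X=\mathbb R^2$.*

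*Proof.* Necessity follows from Lemma 4.1 and Proposition 2.6(ii). Let $E$ be $F_\sigma$, and choose an upper semicontinuous $h:\Lambda\to[0,1]$ which is positive exactly on $E$. Choose a continuous $a:\Lambda\to\mathbb R$ which is constant on no nonempty open set. Such a function exists by Baire's theorem, since for each basic open set the continuous functions that are not constant on it form a dense open subset of the space of continuous functions.

Take $C=\mathbb R^2_+$, $e=(1,1)$, $t=(0,3)$, $B=\mathbb R\times[0,1]$ and
$$A(\mu)=\{a(\mu)\}\times[0,1],\qquad\varphi(x,y,\mu)=(y_2-x_2)(x_2e-t),$$
$$\psi(y,\mu)=\max_{\nu\in\Lambda}\{h(\nu)y_2-d(\mu,\nu)\}\,e.$$
Conditions (A1)–(A4) hold. As in Lemma 4.1, a point $x\in A(\mu)$ is $f$-efficient when $f(t)=x_2+h(\nu)\in[0,2]$, where $\nu$ is a maximizer at $x$. When $x_2=0$, the only maximizer is $\mu$. If also $h(\mu)=0$, then $f$-efficiency forces $f(t)=0$, again as in Lemma 4.1.

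Thus $V_H(\mu)=A(\mu)$ for $\mu\in E$, and $V_H(\mu)=A(\mu)\setminus\{(a(\mu),0)\}$ otherwise. In the first case, $\mu\in\operatorname{Cont}(V_H)$ by Proposition 2.4. In the second case, there are $\nu$ arbitrarily close to $\mu$ with $a(\nu)\ne a(\mu)$, so (2.1) fails at $(a(\mu),0)$. □

**Remark 4.4.** If $M$ is bounded, then $C^\triangle=\operatorname{int}C^*$, and the super efficient solution set equals $V_H$ by [8, Theorem 2.1]. If $M$ is weakly compact, the cone-Benson efficient solution set also equals $V_H$, by [8, Theorem 2.3]. Hence Theorems 4.2 and 4.3 hold for the super efficient solution mapping over cones with a bounded base. For reflexive $Y$, they also hold for the cone-Benson efficient solution mapping over cones with a weakly compact base.

## 5 Continuity Set of the Globally Efficient Solution Mapping

**Lemma 5.1.** *The graph of $V_G$ is coanalytic. If $Y$ is reflexive, it is Borel.*

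*Proof.* For $x\in V_W(\mu)$, put $D_{x,\mu}=\{f\in D\mid\sigma(f,\mu)=x\}$. This set is nonempty and compact. It is convex, since it is defined by the inequalities $f(F(x,y,\mu))\ge0$, $y\in A(\mu)$.

Let $(f_i)_{i\ge1}$ be dense in $D_{x,\mu}$. Then $\sum_i2^{-i}f_i$ belongs to $D_{x,\mu}$, and it vanishes at $c\in C$ only if all of $D_{x,\mu}$ does. Therefore
$$x\in V_G(\mu)\iff\forall c\in C\setminus\{0\}\ \ \exists f\in D:\ \sigma(f,\mu)=x\text{ and }f(c)>0.\tag{5.1}$$
Since $D$ is compact, the condition following the universal quantifier defines an $F_\sigma$ set of triples $(\mu,x,c)$. So the graph of $V_G$ is coanalytic.

Let $Y$ be reflexive. Write $C\setminus\{0\}=\bigcup_jC_j$, where each $C_j$ is a nonempty intersection of $C$ with a closed ball missing $0$. Each $C_j$ is weakly compact, so every $f\in C^\sharp$ has $\inf_{C_j}f>0$. Together with (5.1), this gives
$$x\in V_G(\mu)\iff\forall j\ \ \exists k\ \ \exists f\in D:\ \sigma(f,\mu)=x\text{ and }f\ge1/k\text{ on }C_j.$$
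For fixed $j$ and $k$, the remaining condition defines a compact set. Hence the graph is Borel. □

We now show that the first bound is attained in every nonreflexive space. The cone is constructed first. It has a two-parameter family of functionals $f_\zeta$ whose strict positivity is prescribed by an analytic set. Each $f_\zeta$ is exposed in $D$ by a uniform limit of elements of $Y$, and this will allow a system to single it out.

**Lemma 5.2.** *Let $Y$ be nonreflexive, and let $N\subset[0,1]^2$ be analytic. Then there exist*

- *a pointed closed convex cone $C$ and vectors $e\in\operatorname{int}C$, $s,t,q_1,q_2,\ldots\in Y$,*
- *a continuous affine function $q:D\to\mathbb R$,*
- *functionals $f_\zeta\in D$ for $\zeta\in[0,1]^2$, and $p_\eta\in D$ for $\eta\in[-1,2]^2$,*

*such that the following hold, where $\xi(f)=(f(s),f(t))$:*

(i) *$\xi(f_\zeta)=\zeta$, $\xi(p_\eta)=\eta$ and $\xi(D)=[-1,2]^2$;*

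(ii) *$f_\zeta\in C^\sharp$ if and only if $\zeta\notin N$;*

(iii) *$q_{n+1}-q_n\in C$, and $0\le q(f)-f(q_n)\le10\cdot2^{-n}$ for $f\in D$;*

(iv) *the function $g_\zeta(f)=q(f)-2\langle\zeta,\xi(f)\rangle+|\zeta|^2$ is nonnegative on $D$ and vanishes only at $f_\zeta$, and $g_\zeta(p_\zeta)\ge7$.*

*Proof.* Write $Y=\mathbb R^3\oplus Y'$. Let $e,s,t$ be the unit vectors of $\mathbb R^3$, and let $e^*,s^*,t^*$ be their coordinate functionals, vanishing on $Y'$. Functionals on $Y'$ are extended by zero on $\mathbb R^3$.

*Step 1: a cone of branches.* Take $m\in(Y')^*$ of norm one. Since $Y'$ is not reflexive, the weakly closed set $\{y\in Y'\mid\|y\|\le2,\ m(y)=1\}$ is not weakly compact. A bounded set contains a basic sequence if it is bounded away from $0$ and is not relatively weakly compact [1, Theorem 1.5.6]. Take such a sequence in our set, and keep every second term. Its closed span $Y_0$ then has infinite codimension in $Y'$.

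Index this sequence as $(y_w)$, where $w$ runs over the finite words in the alphabet $\mathbb N$. Extend its coordinate functionals to $y_w^*\in(Y')^*$, and write $c_w=y_w^*(c)$. Define
$$\Gamma=\Big\{c\in Y_0\ \Big|\ c_w\ge0\text{ and }c_w\ge2\sum_ic_{wi}\text{ for all }w,\ \ m(c)\ge2c_\emptyset\Big\}.$$
This is a pointed closed convex cone. For each $\beta\in\mathbb N^{\mathbb N}$, it contains $c^\beta=\sum_{n\ge0}2^{-n}y_{\beta|n}$.

Let $c\in\Gamma\setminus\{0\}$, and put $L_n=\sum_{|w|=n}c_w$. Then $L_{n+1}\le L_n/2$ and $\sum_nL_n=m(c)\ge2L_0$. This forces $c_\emptyset>0$ and $c_w=2\sum_ic_{wi}$ for all $w$. Consequently,
$$\text{for each }c\in\Gamma\setminus\{0\}\text{ there is }\beta\in\mathbb N^{\mathbb N}\text{ with }c_{\beta|n}>0\text{ for all }n.\tag{5.2}$$

*Step 2: auxiliary functionals.* By separation and separability, there is a sequence $(\gamma_k)_{k\ge1}$ in $(Y')^*$ such that $\Gamma=\{c\in Y'\mid\gamma_k(c)\ge0\ \forall k\}$. We arrange that it contains every $y_w^*$ and that each of its terms is repeated infinitely often.

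The annihilator of $Y_0$ in $(Y')^*$ is an infinite-dimensional Banach space, so its algebraic dimension is uncountable. It therefore contains a functional $\theta\notin\operatorname{span}\{\gamma_k\}$. For $n\ge1$, choose $b_n\in Y'$ with
$$\theta(b_n)=1,\qquad\gamma_k(b_n)=0\quad(k\le n).$$
Then choose $\varepsilon_k\in(0,2^{-k}]$ such that $\varepsilon_k\|\gamma_k\|\le2^{-k}$ and $\varepsilon_k|\gamma_k(b_n)|\le2^{-k}$ for all $n<k$. It follows that
$$\sum_k\varepsilon_k|\gamma_k(b_n)|\le2^{-n}.\tag{5.3}$$

Since $N$ is analytic, $N=\bigcup_\beta\bigcap_{n\ge0}N_{\beta|n}$ for some closed sets $N_w\subset[0,1]^2$ [14, Theorem 25.7]. Let $\delta_w:[0,1]^2\to[0,1]$ be continuous with zero set $N_w$. Let $k(w)$ be the first index with $\gamma_{k(w)}=y_w^*$, and put
$$\phi_\zeta=\sum_w\varepsilon_{k(w)}\,\delta_w(\zeta)\,y_w^*.$$
This functional is nonnegative on $\Gamma$ and depends norm continuously on $\zeta$. By (5.2) and the definition of $c^\beta$,
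$$\phi_\zeta(c)=0\text{ for some }c\in\Gamma\setminus\{0\}\iff\zeta\in N.\tag{5.4}$$

*Step 3: the cone $C$.* For $\zeta\in[0,1]^2$, $k\ge1$ and $\eta\in[-1,2]^2$, put
$$\begin{aligned}
f_\zeta&=e^*+\zeta_1s^*+\zeta_2t^*+|\zeta|^2\theta+\phi_\zeta,\\
f_{\zeta,k}&=f_\zeta+\varepsilon_k(\gamma_k+\theta/k),\\
p_\eta&=e^*+\eta_1s^*+\eta_2t^*+9\theta.
\end{aligned}$$
These functionals form a norm compact set $K$, and each takes the value $1$ at $e$. Let $C=\{y\mid f(y)\ge0\ \forall f\in K\}$. Then $e\in\operatorname{int}C$ and $\Gamma\subset C$. By separation, $D$ is the closed convex hull of $K$. This gives (i).

We claim that
$$\{c\in C\mid f_\zeta(c)=0\}=\{c\in\Gamma\mid\phi_\zeta(c)=0\}.\tag{5.5}$$
The inclusion $\supset$ is clear. Let $c=\lambda e+\alpha_1s+\alpha_2t+c'$, with $c'\in Y'$, belong to the left side. From $f_{\zeta,k}(c)\ge0$ we get $\gamma_k(c')+\theta(c')/k\ge0$ for all $k$. Each $\gamma_k$ is repeated infinitely often, so $c'\in\Gamma$. In particular, $\theta(c')=0$ and $\phi_\zeta(c')\ge0$. Hence
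$$p_\eta(c)=\lambda+\langle\alpha,\eta\rangle\ge0\quad\forall\eta\in[-1,2]^2,\qquad 0=f_\zeta(c)=\big(\lambda+\langle\alpha,\zeta\rangle\big)+\phi_\zeta(c').$$
Both terms in the last sum must vanish. Since $\zeta$ is interior to $[-1,2]^2$, we obtain $\lambda=0$ and $\alpha=0$. This proves (5.5).

By (5.5), $C\cap(-C)\subset\Gamma\cap(-\Gamma)=\{0\}$, so $C$ is pointed. Assertion (ii) follows from (5.4) and (5.5).

*Step 4: the function $q$.* By (5.3), the values $f(b_n)$ converge uniformly for $f\in K$, with error at most $2^{1-n}$, to
$$q(f_\zeta)=|\zeta|^2,\qquad q(f_{\zeta,k})=|\zeta|^2+\varepsilon_k/k,\qquad q(p_\eta)=9.$$
They therefore converge on $D$, with the same error bound, to a continuous affine function $q$. Put $q_n=b_n-2^{3-n}e$. Then
$$6\cdot2^{-n}\le q(f)-f(q_n)\le10\cdot2^{-n},\quad\forall f\in D,$$
which gives (iii). Finally,
$$g_\zeta(f_{\zeta'})=|\zeta-\zeta'|^2,\qquad g_\zeta(f_{\zeta',k})=|\zeta-\zeta'|^2+\varepsilon_k/k,\qquad g_\zeta(p_\eta)=9-|\eta|^2+|\zeta-\eta|^2.$$
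Thus $g_\zeta(p_\zeta)\ge7$, $g_\zeta\ge0$ on $D$, and $f_\zeta$ is the only zero of $g_\zeta$ in $K$. The zero set of $g_\zeta$ in $D$ is a compact face. Its extreme points lie in $K$ by Milman's theorem, so it equals $\{f_\zeta\}$. □

**Lemma 5.3.** *Let $Y$ be nonreflexive, let $N\subset[0,1]^2$ be analytic, and let $\tau:[0,1]\times\Lambda\to[0,1]$ be continuous and $1$-Lipschitz in its first variable. Then there is a system with values in $Y$ such that*
$$V_G(\mu)=[0,1]^2\setminus\{(z,0)\mid(z,\tau(z,\mu))\in N\}.$$

*Proof.* We use the objects of Lemma 5.2, any base of $C$, and $A(\mu)=B=[0,1]^2$. Choose $1=r_1>r_2>\cdots\to0$ with $\sum_nr_n\|q_n\|<\infty$. Put $u(r)=q_n$ for $r_{n+1}<r\le r_n$. Then $u$ is Bochner integrable on $(0,1]$. For $f\in D$, the function $f\circ u$ is nonincreasing and tends to $q(f)$ as $r\downarrow0$. Moreover, $q(f)-5\le f(u(r))\le q(f)$.

For $\zeta=(z,\tau(z,\mu))$, put $a(z,\mu)=2\zeta_1s+2\zeta_2t-|\zeta|^2e$, so that $g_\zeta(f)=q(f)-f(a(z,\mu))$. Define
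$$\psi(y,\mu)=-\int_0^{y_2}u(r)\,dr,$$
$$\varphi(x,y,\mu)=40(y_1-x_1)(x_1e-s)+(y_2-x_2)\big(x_2e+a(x_1,\mu)\big).$$
Both mappings are continuous, $\psi$ is $C$-convex in $y$, and $\varphi$ is affine in $y$. By Lemma 5.2(i), the function $f(a(\cdot,\mu))$ is $12$-Lipschitz for each $f\in D$. Hence, with $v=x-y$,
$$f\big(\varphi(x,y,\mu)+\varphi(y,x,\mu)\big)\le-40v_1^2-v_2^2+12|v_1v_2|.$$
The right side is independent of $f$ and is negative for $v\ne0$. Thus (A1)–(A4) hold.

Fix $x$ and $\mu$, and write $\zeta=(x_1,\tau(x_1,\mu))$ and $a=a(x_1,\mu)$. For $f\in D$, we have
$$f(F(x,y,\mu))=40(y_1-x_1)(x_1-f(s))+\int_{x_2}^{y_2}\big(x_2-f(u(r)-a)\big)\,dr.\tag{5.6}$$

Let $x_2=0$, and suppose that $x$ is $f$-efficient. Take $y_1=x_1$ in (5.6), divide by $y_2$, and let $y_2\downarrow0$. This gives $g_\zeta(f)\le0$, so $f=f_\zeta$. Conversely, (5.6) is nonnegative for $f=f_\zeta$, because $f_\zeta(s)=x_1$ and $f_\zeta(u(r)-a)\le0$. By Lemma 5.2(ii), $x\in V_G(\mu)$ if and only if $\zeta\notin N$.

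Let $x_2>0$. Since $f\circ u$ is nonincreasing, (5.6) shows that $x$ is $f$-efficient whenever
$$f(s)=x_1\quad\text{and}\quad f(u(x_2)-a)=x_2.\tag{5.7}$$
Both $f_\zeta$ and $p_\zeta$ satisfy the first equation, and
$$f_\zeta(u(x_2)-a)\le0<x_2<2\le p_\zeta(u(x_2)-a).$$
Since $-1<x_1<2$, mixing an element of $D\cap C^\sharp$ with a suitable $p_\eta$ gives some $f^\sharp\in D\cap C^\sharp$ with $f^\sharp(s)=x_1$. The half-open segments $[f^\sharp,f_\zeta)$ and $[f^\sharp,p_\zeta)$ lie in $C^\sharp$, and one of them contains a solution of (5.7). Hence $x\in V_G(\mu)$. □

**Theorem 5.4.** *A set $E\subset\Lambda$ equals $\operatorname{Cont}(V_G)$ for some system with values in $Y$ if and only if*

(i) *$E$ is $F_\sigma$, when $\dim Y=2$;*

(ii) *$E$ is coanalytic, when $Y$ is reflexive and $\dim Y\ge3$;*

(iii) *$E$ is $\mathbf\Pi^1_2$, when $Y$ is not reflexive.*

*In each case the system can be chosen with $X=\mathbb R^2$.*

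*Proof.* Assertion (i) is Theorem 4.3, since $V_G=V_H$ in that case. Necessity in (ii) and (iii) follows from Lemma 5.1 and Proposition 2.6(i). Sufficiency in (ii) follows from Theorem 4.2.

Let $Y$ be nonreflexive, and let $E$ be $\mathbf\Pi^1_2$. Take $\pi$ and the coanalytic set $P$ from Lemma 2.7. Using the sum metric on $[0,1]\times\Lambda$, put
$$\tau(z,\mu)=\min\{1,\operatorname{dist}((z,\mu),\operatorname{graph}(\pi))\},$$
$$N=\big((Z\setminus P)\times[0,1]\big)\cup\big([0,1]\times\{0\}\big).$$
The set $N$ is analytic. Moreover, $(z,\tau(z,\mu))\in N$ if and only if $z\in(Z\setminus P)\cup\pi^{-1}(\mu)$. The system of Lemma 5.3 therefore satisfies (2.2), and $\operatorname{Cont}(V_G)=E$ by Lemma 2.7. □

**Corollary 5.5.** *For a separable Banach space $Y$ with $\dim Y\ge2$, the following are equivalent:*

(i) *$Y$ is reflexive;*

(ii) *$\operatorname{Cont}(V_G)$ is coanalytic for every system with values in $Y$;*

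(iii) *the sets $V_G(\mu)$ are Borel for every system with values in $Y$.*

*Proof.* Theorem 5.4 gives the equivalence of (i) and (ii), and Lemma 5.1 shows that (i) implies (iii). If $Y$ is not reflexive, apply Lemma 5.3 with $\tau=0$ and $N=N_0\times[0,1]$, where $N_0\subset[0,1]$ is analytic and not Borel. Then (iii) fails. □

**Corollary 5.6.** *Let $\Lambda=[0,1]$. The sets $\operatorname{Cont}(V)$ and $\operatorname{Cont}(V_H)$ are always Lebesgue measurable, and so is $\operatorname{Cont}(V_G)$ if $Y$ is reflexive. If ZFC is consistent, then it neither proves nor refutes that $\operatorname{Cont}(V_G)$ is Lebesgue measurable for every system with values in $c_0$.*

*Proof.* Coanalytic sets are Lebesgue measurable [14, Theorem 21.10]. By Theorem 5.4(iii), the last statement is equivalent to the measurability of all $\mathbf\Pi^1_2$ subsets of $[0,1]$. This fails under the axiom of constructibility [12, Chapter 25]. It holds under Martin's axiom together with the negation of the continuum hypothesis [16]. Both hypotheses are consistent relative to ZFC. □

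## References

[1] F. Albiac and N.J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] C.R. Chen and S.J. Li, On the solution continuity of parametric generalized systems, *Pac. J. Optim.* 6 (2010) 141–151.

[3] C.R. Chen, S.J. Li and K.L. Teo, Solution semicontinuity of parametric generalized vector equilibrium problems, *J. Global Optim.* 45 (2009) 309–318.

[4] Y.H. Cheng and D.L. Zhu, Global stability results for the weak vector variational inequality, *J. Global Optim.* 32 (2005) 543–550.

[5] G. Choquet, Convergences, *Ann. Univ. Grenoble* 23 (1947–1948) 57–112.

[6] S. Dolecki and S. Rolewicz, Metric characterizations of upper semicontinuity, *J. Math. Anal. Appl.* 69 (1979) 146–152.

[7] M.K. Fort, Jr., Points of continuity of semi-continuous functions, *Publ. Math. Debrecen* 2 (1951) 100–102.

[8] X.H. Gong, Connectedness of the solution sets and scalarization for vector equilibrium problems, *J. Optim. Theory Appl.* 133 (2007) 151–161.

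[9] X.H. Gong, Continuity of the solution set to parametric weak vector equilibrium problems, *J. Optim. Theory Appl.* 139 (2008) 35–46.

[10] X.H. Gong and J.C. Yao, Lower semicontinuity of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 197–205.

[11] V. Gregoriades, The descriptive set-theoretic complexity of the set of points of continuity of a multi-valued function, *Log. Methods Comput. Sci.* 7 (2011), no. 4.

[12] T. Jech, *Set Theory*, 3rd ed., Springer, Berlin, 2003.

[13] R. Kaufman, Topics on analytic sets, *Fund. Math.* 139 (1991) 215–229.

[14] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[15] S.J. Li, H.M. Liu, Y. Zhang and Z.M. Fang, Continuity of the solution mappings to parametric generalized strong vector equilibrium problems, *J. Global Optim.* 55 (2013) 597–610.

[16] D.A. Martin and R.M. Solovay, Internal Cohen extensions, *Ann. Math. Logic* 2 (1970) 143–178.

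[17] Z.Y. Peng and J.W. Peng, Density and upper semicontinuity of strong solutions for parametric generalized system, *Taiwanese J. Math.* 18 (2014) 1941–1955.
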